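\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Compression versus Relabeling for Neural Networks under Worst-Case Weight Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forgetting the labels in a hidden layer of $N$ nodes saves about $N\log N$ bits. We determine how often nodes must be relabeled to keep this saving when weights are updated one at a time, in the worst case. Savings are measured against the ideal code for i.i.d.\ weights from a fixed finite alphabet. The number of unlabeled layers is fixed, and each unlabeled node has $M$ weights, where $\log N\ll M\le N^{O(1)}$. Write the amortized number of nodes relabeled per update as $\gamma/(\sigma\sqrt{2M\ln N})$, where $\sigma$ is an explicit constant of the weight distribution. As $N\to\infty$, the threshold for saving even one bit is $\gamma=1/2$, and the threshold for keeping a positive fraction of the full saving is $\gamma=1$. If no two unlabeled layers are adjacent, the largest fraction that can be kept for $\gamma\ge1$ is exactly $(1-1/\gamma)^2$. For plain deep networks of equal widths this is an upper bound, and the fraction lost is of order $1/\gamma$. The converses hold for every encoding and allow unlimited computation. They count changes of label, and not memory writes.
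\end{abstract}

\section{Introduction}\label{sec:intro}

Trained neural networks are large, so a service that keeps one for each of its users has good reason to store them in few bits. Stored networks are also fine-tuned, corrected, and pruned. A compressed representation should therefore stay compressed while the weights change. This paper finds what that requirement costs when the compression exploits the symmetry among hidden nodes.

Basu and Varshney \cite{BasuV} showed that about $N\log N$ bits per hidden layer can be removed without loss, because permuting hidden nodes does not affect inference. Their codes build on those for multisets \cite{VarshneyG} and unlabeled graphs \cite{ChoiS}. Later work treats general unordered objects \cite{Kunze} and further symmetries of networks \cite{Koike}. All of these codes describe one fixed object. Ease of updating is mentioned in \cite{BasuV} as an advantage of coding layer by layer, but it is not quantified there.

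An encoder gains these bits by choosing the labels of the nodes according to the weights. When a weight changes, the labels may have to change too. Under the sorted order of \cite{BasuV}, one update can shift a constant fraction of a layer. Everything indexed by a label must then follow it, including the next weight matrix, the state of an optimizer, and any replica of the network. We ask how rarely labels can be changed.

Codes with cheap updates are known for labeled sequences \cite{MontanariM,Vatedka}, where this question does not arise. The closest results for unordered data concern dynamic dictionaries \cite{Bender,LiLYZ} and the assignment of a changing multiset to slots \cite{Berger}. An operation there inserts, deletes, or replaces a whole element, and the costs under study are at least constant per operation. An update here changes one of the $M$ weights of a node, and the tradeoff occurs far below one move per update. For real-valued data, Dym, Lawrence, and Siegel \cite{Dym} proved that vectors of dimension at least two have no continuous canonical ordering. That result is qualitative, and it does not cover orderings that depend on the history. We know of no earlier lower bound for the present problem.

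Suppose that a scheme relabels $c$ nodes per update, amortized over a worst-case sequence, and put $\gamma=c\sigma\sqrt{2M\ln N}$. The constant $\sigma$ equals $1/2$ for equiprobable binary weights. All results assume a fixed weight distribution, a fixed number of unlabeled layers, and $\log N\ll M\le N^{O(1)}$.

The main contribution is an exact tradeoff. When no two unlabeled layers are adjacent, the largest fraction of the permutation saving that can be kept tends to
\[
\left(1-\frac1\gamma\right)_+^2,\qquad\text{where } a_+=\max\{a,0\}.
\]
This covers the partially-labeled bipartite graphs of \cite{BasuV}, networks with one hidden layer, and stacks of residual blocks. A polynomial-time relabeling rule attains the bound. Second, the converse holds for adjacent unlabeled layers as well, and it locates the threshold $\gamma=1$ for plain deep networks. Third, there is another sharp threshold at $\gamma=1/2$, below which not even one bit can be saved. Finally, with nonadjacent unlabeled layers, randomization lowers the rate to nearly $1/M$ if the updates are fixed in advance.

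Most of the work is in the converse. Every scheme has a Lipschitz potential and must be able to store each labeling that is locally optimal for it. To find many such labelings, we reward a sparse random set of node--label pairs and maximize. We then show that almost every node collects its reward, whatever the potential is. Several ingredients are borrowed. The game-theoretic view of online algorithms is standard \cite{BenDavid}, and so is the random perturbation of an objective \cite{KalaiV}. The Appendix adapts the semigroup argument of Otto and Villani \cite{OttoV}, Marton's coupling \cite{Marton}, and a proof \cite{MNSZ} of the spread lemma \cite{ALWZ,FKNP}.

\subsection{Overview}
Sec.~\ref{sec:model} defines the model and derives the potential. Sec.~\ref{sec:first} finds the cost of the first saved bit. Sec.~\ref{sec:frac} gives the converse and the algorithm for a constant fraction of the saving. Sec.~\ref{sec:deep} applies them to deep networks, and Sec.~\ref{sec:conc} concludes.

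\section{Feedforward Network Structure and Weight Updates}\label{sec:model}

We write $\log$ for the binary logarithm and measure the divergence $\KL$ in nats.

\begin{definition}
A \emph{layered network} has a weight in $\Sigma=\{0,\dots,m\}$ between every two nodes in consecutive layers. There are $L$ \emph{unlabeled} layers of $N$ nodes each, and all other layers are labeled. Every weight has an unlabeled endpoint, and every unlabeled node has exactly $M$ weights. The network is \emph{separated} if no two unlabeled layers are consecutive.
\end{definition}

A partially-labeled bipartite graph is separated, with $L=1$ and $M=N$. A stack of residual blocks with one hidden layer each is also separated, since the skip connections fix the labels between blocks. The $K$-layer network of \cite{BasuV}, with labeled inputs and outputs, has $L=K-2$ and $M=2N$.

Let $V$ be the set of the $n=LN$ unlabeled nodes and let $E$ index the weights. For $J\subseteq V$, let $E(J)$ index the weights with an endpoint in $J$, so that $|E(J)|\le M|J|$. A \emph{labeled network} is a point $y\in\Sigma^E$. Let $G$ be the group of permutations of $V$ that preserve each layer. Relabeling by $\pi\in G$ turns $y$ into $\pi y$, and $|\pi|$ denotes the number of nodes that $\pi$ moves.

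\begin{definition}\label{def:scheme}
A \emph{scheme} for a set $A\subseteq\Sigma^E$ receives an arbitrary labeled network and then a sequence of \emph{updates}. Each update changes one weight of the current labeled network. At the start and after each update, the scheme replaces the current network $y$ by some $\pi y\in A$ and is charged $|\pi|$. We say that $A$ is \emph{maintainable at rate $c$} if some scheme is charged at most $cT+C_0$ on every sequence of $T$ updates, where $C_0$ does not depend on the sequence or on $T$.
\end{definition}

A scheme may remember its whole history. It may also be randomized. In that case we require $\E[\text{charge}]\le c\,\E[T]+C_0$ against every adversary who sees the labeled networks and makes a bounded number of updates.

Fix a distribution $p$ on $\Sigma$ with $m\ge1$ and all $p_i>0$, and let $\mu=p^{E}$. Arithmetic coding of the weights takes about $\log(1/\mu(y))$ bits. Suppose that a prefix-free code always represents the current labeled network $y$ in at most $\log(1/\mu(y))-\Delta$ bits. By Kraft's inequality, the set $A$ of networks it represents has $\mu(A)\le2^{-\Delta}$. Conversely, the Shannon code for $\mu(\cdot\mid A)$ saves at least $\log(1/\mu(A))-1$ bits. We therefore define the optimal saving as
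\[
\Delta(c)=\max\left\{\log\frac1{\mu(A)}: A\text{ is maintainable at rate }c\right\}.
\]
The schemes we construct keep only $O(\log N)$ bits of further state. The images of $A$ under $G$ cover $\Sigma^E$, so $\Delta(c)\le L\log N!\sim n\log N$.

Choose $S\subset\Sigma$ to maximize $p(S)(1-p(S))$, and put
\begin{equation}\label{eq:gamma}
\sigma^2=p(S)(1-p(S)),\qquad c=\frac{\gamma}{\sigma\sqrt{2M\ln N}}.
\end{equation}
\emph{Throughout, $p$, $L$, and $\gamma>0$ are fixed, $N\to\infty$, $M/\ln N\to\infty$, and $M\le N^{O(1)}$.}

A function is \emph{$c$-Lipschitz} if changing one weight changes it by at most $c$.

\begin{lemma}\label{lem:potential}
If $A$ is maintainable at rate $c$, then there is a $c$-Lipschitz function $g$ on $\Sigma^E$ such that every $y\notin A$ has some $\pi\ne\mathrm{id}$ with $g(\pi y)\ge g(y)+|\pi|$.
\end{lemma}
\begin{IEEEproof}
Write $z'\sim z$ if $z'$ differs from $z$ in one weight. Set $\Phi_0=0$ on $A$ and define
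\[
\Psi_T(y)=\min_{\pi:\,\pi y\in A}\bigl(|\pi|+\Phi_T(\pi y)\bigr),\qquad
\Phi_{T+1}(z)=\max\Bigl\{0,\ \max_{z'\sim z}\Psi_T(z')-c\Bigr\}.
\]
By induction, an adversary who starts from $y$ and makes at most $T$ updates can force the charge, minus $c$ times the number of updates, to be at least $\Psi_T(y)$. This holds for every outcome of the scheme's random choices, so $\Psi_T\le C_0$. Both sequences are nondecreasing in $T$. Their limits $\Psi$ and $\Phi$ satisfy the same equations without subscripts.

Since $|\pi\alpha|\le|\pi|+|\alpha|$, we have $\Psi(y)\le|\alpha|+\Psi(\alpha y)$ for all $\alpha\in G$. Let $\pi$ attain the minimum for $y$. If $y'\sim y$, then $\pi y'\sim\pi y$, and hence
\[
\Psi(y')\le|\pi|+\Psi(\pi y')\le|\pi|+\Phi(\pi y)+c=\Psi(y)+c.
\]
If $y\notin A$, then $\pi\neq\mathrm{id}$ and $\Psi(y)=|\pi|+\Phi(\pi y)\ge|\pi|+\Psi(\pi y)$. Take $g=-\Psi$.
\end{IEEEproof}

We will use one concentration inequality. Let $\varphi$ be a $1$-Lipschitz function of at most $d$ independent weights with law $p$. Given the past, each increment of its Doob martingale lies in an interval of length one. Its conditional variance is at most $\sigma^2$, because variance is convex on $[0,1]^\Sigma$ and so is maximized by an indicator. Bernstein's inequality for martingales \cite{Freedman} gives
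\begin{equation}\label{eq:bern}
\Pr[\varphi-\E\varphi\ge u]\le\exp\left(-\frac{u^2}{2d\sigma^2+u}\right).
\end{equation}
Put $\omega=n(\ln N)^{-1/4}=o(n)$. Since $|E|\le nM$, every $c$-Lipschitz function $F$ on $\Sigma^E$ satisfies
\begin{equation}\label{eq:conc}
\mu\{|F-\E F|>\omega\}\le\exp\bigl(-\Omega(n\sqrt{\ln N})\bigr).
\end{equation}
In particular, every set of measure $e^{-O(n)}$ contains a point at which two given $c$-Lipschitz functions are both within $\omega$ of their means.

\section{Saving the First Bit}\label{sec:first}
We show that the threshold for any saving at all is $\gamma=1/2$.

\subsection{Converse Bound}
\begin{theorem}\label{thm:nobit}
If $\gamma<1/2$, then $\Delta(c)=o(1)$.
\end{theorem}
\begin{IEEEproof}
Let $A$ be maintainable at rate $c$ and take $g$ from Lem.~\ref{lem:potential}. Fix $\pi$ moving a set $J$ of $k$ nodes, and condition on the weights outside $E(J)$. Then $g(\pi y)-g(y)$ has mean zero and is a $2c$-Lipschitz function of at most $kM$ weights. By \eqref{eq:bern}, it is at least $k$ with probability at most
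\[
\exp\left(-\frac{k}{8c^2\sigma^2M+2c}\right)=N^{-k(1/(4\gamma^2)-o(1))}.
\]
At most $n^k$ permutations move $k$ nodes. Thus $1-\mu(A)\le\sum_{k\ge2}\bigl(nN^{-1/(4\gamma^2)+o(1)}\bigr)^k=o(1)$.
\end{IEEEproof}

\subsection{Relabeling Algorithm}
\begin{theorem}\label{thm:onebit}
If $\gamma>1/2$, then $\Delta(c)\ge N^{1-1/(4\gamma^2)-o(1)}$.
\end{theorem}
\begin{IEEEproof}
Split the labels of one unlabeled layer into sets $V_+$ and $V_-$, each of size at least $\lfloor N/2\rfloor$. Let $Z_u$ be the number of weights of node $u$ that lie in $S$, minus $Mp(S)$. While some $u\in V_+$ and $u'\in V_-$ have $Z_{u'}-Z_u>1/c$, swap them. The bounded quantity $c\sum_{V_+}Z_u-c\sum_{V_-}Z_u$ falls by at most $c$ per update and rises by more than $2$ per swap. So the scheme has rate $c$.

When no swap is available, either $Z_u\ge-1/(2c)$ throughout $V_+$, or $Z_u\le1/(2c)$ throughout $V_-$. Under $\mu$ the $Z_u$ are independent centered binomials. By the moderate deviation principle \cite[Thm.~3.7.1]{DemboZ}, each of their two tails beyond $1/(2c)$ has probability
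\[
\exp\left(-\frac{1+o(1)}{8c^2\sigma^2M}\right)=N^{-1/(4\gamma^2)+o(1)}.
\]
Hence $\mu(A)\le2\exp\bigl(-N^{1-1/(4\gamma^2)-o(1)}\bigr)$.
\end{IEEEproof}

\section{Saving a Constant Fraction}\label{sec:frac}
We now work at the scale $n\log N$, starting with the converse.

\subsection{Converse Bound}
Let $\Omega$ be the set of pairs $(u,u')$ of nodes in the same unlabeled layer. A \emph{random list of density $q$} is a set $\Gamma\subseteq\Omega$ that contains each pair independently with probability $q$. For $R\subseteq V$, put
\[
b_R(\pi,\Gamma)=|\{u\in R:(u,\pi(u))\in\Gamma\}|.
\]
The next lemma says that a reward $\kappa>\gamma(1-t)$ for each listed pair is always worth collecting, even when a node has only slightly more than $N^{t^2}$ listed labels.

\begin{lemma}\label{lem:key}
Fix $t,\epsilon\in(0,1)$ and $\kappa$ with $\gamma(1-t)<\kappa<1$, and put $q_0=N^{-(1-t^2)}$. There is a constant $\delta>0$ such that the following holds for all large $N$. Let $R\subseteq V$ have $|R|\ge\epsilon n$. Let $h(x,\pi)$ be $c$-Lipschitz in $x$, and suppose that
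\[
h(\alpha x,\pi\alpha^{-1})=h(x,\pi)\quad\text{whenever $\alpha\in G$ moves only nodes of $R$.}
\]
If $x\sim\mu$ and $\Gamma$ is an independent random list of density $q\ge N^\epsilon q_0$, then
\[
\E\max_\pi\bigl[h(x,\pi)+\kappa b_R(\pi,\Gamma)\bigr]\ge\E\max_\pi h(x,\pi)+\delta n.
\]
\end{lemma}

The proof adds noise to the weights of a set of nodes until their optimal labels become hard to predict. The uncertainty must be shared evenly among these nodes. We arrange this by choosing the set whose labels stay predictable the longest.

\begin{IEEEproof}
Put $\zeta=(\kappa-\gamma(1-t))/4$ and choose $\tau\in(0,1]$ with $2\gamma\sqrt{2\tau}\le\zeta$. Let
\[
r_0=\lfloor(2+2\ln(1/t))/\tau\rfloor+1,\qquad \delta_r=\epsilon\zeta^r\quad(1\le r\le r_0+1).
\]
All asymptotic estimates below are uniform in $h$, $R$, and $q$.

Let $v=\E\max_\pi h(x,\pi)$, and let $\pi^*$ be uniform among the maximizers of $h(x,\cdot)$. For $J\subseteq R$, let $\Lambda_J$ be the restriction of $\pi^*$ to $J$. For a possible restriction $\ell$, let $h_\ell(x)$ be the maximum of $h(x,\pi)$ over all $\pi$ extending $\ell$. This function is $c$-Lipschitz.

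Give each weight an independent Poisson clock of rate one, and resample the weight from $p$ whenever its clock rings. Let $x^{J,s}$ be the result of running only the clocks of $E(J)$ for time $s$. It has law $\mu$. Define the posterior
\[
w_{J,s}(\ell\mid x')=\Pr[\Lambda_J=\ell\mid x^{J,s}=x'].
\]

\emph{Step 1: symmetry.}
A permutation $\alpha$ that moves only nodes of $J$ permutes $E(J)$ and fixes every other weight. By the invariance of $h$, the restrictions $\ell\alpha^{-1}$ are equally likely given the weights outside $E(J)$. They are distinct for distinct $\alpha$. Applying $j!\ge N^je^{-N}$ in each layer gives
\begin{equation}\label{eq:prior}
\Pr[\Lambda_J=\ell\mid x_{E\setminus E(J)}]\le e^nN^{-|J|}.
\end{equation}

\emph{Step 2: persistent sets.}
For an integer $a\ge1$, call $(J,a)$ \emph{$r$-persistent} if $J\subseteq R$, $|J|\ge\delta_rn$, and the event
\begin{equation}\label{eq:persist}
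w_{J,a\tau}(\Lambda_J\mid x^{J,a\tau})\ge q_0^{|J|}
\end{equation}
has probability at least $e^{-2rn}$. For such a pair, let $\mathcal E$ be the event that
\[
\Pr[\eqref{eq:persist}\mid x,\Lambda_J]\ge\tfrac12e^{-2rn}\quad\text{and}\quad\max_\pi h(x,\pi)\ge v-\omega.
\]
It is determined by $(x,\Lambda_J)$. By \eqref{eq:conc}, $\Pr[\mathcal E]\ge e^{-2rn}/3$.

Condition on $\mathcal E$, and put $X_s=x^{J,s}_{E(J)}$ and $Y=(\Lambda_J,x_{E\setminus E(J)})$. Let $D(s)$ be the divergence of the law of $X_s$ given $Y$ from $p^{E(J)}$, averaged over $Y$. The conditional law of $(x,\Lambda_J)$ has density at most $N^{|J|}/\Pr[\mathcal E]$ with respect to the product of $\mu$ and the uniform law on restrictions. By the chain rule,
\begin{equation}\label{eq:D0}
D(0)\le D_0:=|J|\ln N+2rn+\ln3.
\end{equation}
For each value of $Y$, let $B_Y$ be the set of values of $X_{a\tau}$ that satisfy \eqref{eq:persist}. The average of the posterior under $p^{E(J)}$ is the left side of \eqref{eq:prior}. Markov's inequality therefore gives $p^{E(J)}(B_Y)\le e^nN^{-t^2|J|}$. Lem.~\ref{lem:small} in the Appendix yields
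\begin{equation}\label{eq:D1}
D((a-1)\tau)\ge t^2|J|\ln N-O(n),
\end{equation}
with a constant that does not depend on $a$. By Lem.~\ref{lem:flow}(a), $D(s)\le e^{-s}D_0$. Hence $(a-1)\tau\le2\ln(1/t)+o(1)$, and so $a<r_0$.

\emph{Step 3: the most persistent set.}
Let $a_r$ be the largest $a$ that occurs in an $r$-persistent pair, with $a_r=0$ if there is none. An $r$-persistent pair is also $(r+1)$-persistent, so
\[
0\le a_1\le\dots\le a_{r_0+1}<r_0.
\]
Fix $r\le r_0$ with $a_r=a_{r+1}$, and call this value $a$. If $a\ge1$, take an $r$-persistent pair $(J,a)$ and its event $\mathcal E$. If $a=0$, take $J=R$ and $\mathcal E=\{\max_\pi h(x,\pi)\ge v-\omega\}$, for which \eqref{eq:D0} still holds. Put $s=(a+1)\tau$ and $x'=x^{J,s}$.

\emph{Step 4: the loss in $h$.}
Apply Lem.~\ref{lem:flow} to the function $h_{\Lambda_J}/c$, conditionally on $\mathcal E$, with $d=M|J|$. Its parameter $\eta$ tends to zero, and $c\sigma\sqrt{2d\,|J|\ln N}=\gamma|J|$. At time zero, $h_{\Lambda_J}(x)\ge v-\omega$.

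If $a\ge1$, part (b) together with \eqref{eq:D0} and \eqref{eq:D1} shows that the expectation of $h_{\Lambda_J}$ falls by at most $\gamma(1-t)|J|+o(n)$ up to time $(a-1)\tau$. For every $a\ge0$, the remaining time is at most $2\tau$. By part (c), it costs at most $2\gamma\sqrt{2\tau}|J|+o(n)$. Therefore
\[
\E[h_{\Lambda_J}(x')\mid\mathcal E]\ge v-(\gamma(1-t)+\zeta)|J|-o(n).
\]
Also, $h_{\Lambda_J}(x')\le v+c|E|=v+N^{O(1)}$ always. So the event
\begin{equation}\label{eq:good}
h_{\Lambda_J}(x')\ge v-(\gamma(1-t)+2\zeta)|J|
\end{equation}
has probability at least $N^{-O(1)}$ given $\mathcal E$. Its unconditional probability is thus at least $2e^{-(2r+1)n}$ for large $N$.

\emph{Step 5: every large subset is unpredictable.}
We now drop the conditioning. Let $I\subseteq J$ have $|I|\ge\delta_{r+1}n$. The pair $(I,a+1)$ is not $(r+1)$-persistent. So, except with probability $e^{-(2r+2)n}$,
\[
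w_{I,s}(\Lambda_I\mid x^{I,s})<q_0^{|I|}.
\]
The variables $\Lambda_I$, $x^{I,s}$, $x'$ form a Markov chain. Write $w'(\ell\mid x')=\Pr[\Lambda_I=\ell\mid x']$. Conditioning on $(x^{I,s},x')$ and summing over $\ell$ shows that
\[
\E\,\frac{w'(\Lambda_I\mid x')}{w_{I,s}(\Lambda_I\mid x^{I,s})}\le1.
\]
By Markov's inequality, except with total probability $2e^{-(2r+2)n}$,
\begin{equation}\label{eq:spread}
w'(\Lambda_I\mid x')\le e^{(2r+2)n}q_0^{|I|}.
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:good} holds and that \eqref{eq:spread} holds for all such $I$. It is determined by $(x',\Lambda_J)$. A union bound over at most $2^n$ sets gives $\Pr[\mathcal G]\ge e^{-(2r+1)n}$.

\emph{Step 6: collecting the reward.}
Let $\mathcal X$ be the set of $x'$ with $\Pr[\mathcal G\mid x']\ge e^{-(2r+1)n}/2$. Then $\mu(\mathcal X)\ge e^{-(2r+1)n}/2$. Fix $x'\in\mathcal X$, and let $\nu$ be the law of $\Lambda_J$ given $x'$ and $\mathcal G$. Identify each restriction with its set of $|J|$ pairs in $\Omega$. For independent $\ell,\ell'\sim\nu$ and $u=\delta_{r+1}n$, \eqref{eq:spread} gives
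\[
\E\bigl[q^{-|\ell\cap\ell'|}\mathbf 1\{|\ell\cap\ell'|\ge u\}\bigr]
\le\sum_{I\subseteq J,\ |I|\ge u}2e^{(4r+3)n}(q_0/q)^{|I|}
\le e^{O(n)}N^{-\epsilon u}=o(1).
\]
By Lem.~\ref{lem:spread}, with probability at least $1/2$ over $\Gamma$, some $\ell$ in the support of $\nu$ has fewer than $u\le\zeta|J|$ pairs outside $\Gamma$. Extend this $\ell$ optimally. By \eqref{eq:good},
\[
\max_\pi[h(x',\pi)+\kappa b_R(\pi,\Gamma)]\ge v-(\gamma(1-t)+2\zeta)|J|+(\kappa-\zeta)|J|=v+\zeta|J|.
\]
By averaging, with probability at least $1/4$ over $\Gamma$, this inequality holds on a set of $x'$ of measure at least $\mu(\mathcal X)/4$. Its left side is $c$-Lipschitz in $x'$. For these $\Gamma$, \eqref{eq:conc} shows that its mean is at least $v+\zeta|J|-\omega$. For all other $\Gamma$, its mean is at least $v$. The lemma follows with $\delta=\zeta\delta_{r_0}/5$.
\end{IEEEproof}

The converse does not rely on driving the network to atypical weights. It holds even if a saving is required only on a set $\mathcal T$ of typical networks.

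\begin{theorem}\label{thm:converse}
Let $A$ be maintainable at rate $c$, and let $\mathcal T\subseteq\Sigma^E$ be invariant under $G$ with $\mu(\mathcal T)\ge3/4$. Then, uniformly in $A$ and $\mathcal T$,
\[
\log\frac1{\mu(A\cap\mathcal T)}\le\left(\left(1-\frac1\gamma\right)_+^2+o(1)\right)n\log N.
\]
In particular, $\Delta(c)$ satisfies this bound.
\end{theorem}
\begin{IEEEproof}
Fix $t$ with $(1-1/\gamma)_+<t<1$, then $\kappa$ with $\gamma(1-t)<\kappa<1$, and $\epsilon$ with $0<2\epsilon<1-t^2$. Take $g$ from Lem.~\ref{lem:potential} and define
\[
F(x,\Gamma)=\max_\pi\bigl[g(\pi x)+\kappa b_V(\pi,\Gamma)\bigr].
\]
Let $\pi^\circ$ be a maximizer. For $\alpha\ne\mathrm{id}$, the permutations $\alpha\pi^\circ$ and $\pi^\circ$ differ at $|\alpha|$ nodes. Hence
\[
g(\alpha\pi^\circ x)\le g(\pi^\circ x)+\kappa|\alpha|<g(\pi^\circ x)+|\alpha|.
\]
It follows that $\pi^\circ x\in A$ for every $x$ and $\Gamma$.

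Let $f(q)=\E F(x,\Gamma)$, where $x\sim\mu$ and $\Gamma$ is an independent random list of density $q$. This function is nondecreasing and varies by at most $n$. Among $\lfloor\epsilon\log N\rfloor$ successive doublings of $N^\epsilon q_0$, we can therefore choose $q\in[N^\epsilon q_0,N^{2\epsilon}q_0/2]$ with
\begin{equation}\label{eq:flat}
f(2q)-f(q)\le n/\lfloor\epsilon\log N\rfloor.
\end{equation}
We claim that, at this density and for large $N$,
\begin{equation}\label{eq:claim}
\Pr[b_V(\pi^\circ,\Gamma)\ge(1-\epsilon)n]\ge1/2.
\end{equation}

Suppose not. With probability at least $1/4$, the list $\Gamma$ is then such that $b_V(\pi^\circ,\Gamma)<(1-\epsilon)n$ on a set of $x$ of measure at least $1/4$. Fix such a list. There is a set $R$ with $|R|>\epsilon n$ that equals $\{u:(u,\pi^\circ(u))\notin\Gamma\}$ on a set of $x$ of measure at least $2^{-n}/4$. Define
\[
h(x,\pi)=g(\pi x)+\kappa b_{V\setminus R}(\pi,\Gamma).
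\]
On that set of $x$, we have $\max_\pi h(x,\pi)=F(x,\Gamma)$. By \eqref{eq:conc},
\[
\E_x\max_\pi h(x,\pi)\ge\E_xF(x,\Gamma)-2\omega.
\]
The function $h$ satisfies the hypotheses of Lem.~\ref{lem:key}. Let $\Gamma'$ be an independent list of density $q$. Since $F(x,\Gamma\cup\Gamma')\ge\max_\pi[h(x,\pi)+\kappa b_R(\pi,\Gamma')]$, we obtain
\[
\E_{x,\Gamma'}F(x,\Gamma\cup\Gamma')\ge\E_xF(x,\Gamma)+\delta n-2\omega.
\]
For every other list $\Gamma$, adding $\Gamma'$ cannot decrease $F$. The union has density at most $2q$, so $f(2q)-f(q)\ge(\delta n-2\omega)/4$. This contradicts \eqref{eq:flat} and proves \eqref{eq:claim}.

With probability at least $1/4$, therefore, some $\pi$ has both $\pi x\in A\cap\mathcal T$ and $b_V(\pi,\Gamma)\ge(1-\epsilon)n$. For fixed $\pi$ these two events are independent. A union bound gives
\[
\tfrac14\le N^n\,\mu(A\cap\mathcal T)\,2^nq^{(1-\epsilon)n}\le2^nN^{(t^2+3\epsilon)n}\mu(A\cap\mathcal T).
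\]
Now let $\epsilon\downarrow0$ and $t\downarrow(1-1/\gamma)_+$.
\end{IEEEproof}

\subsection{Relabeling Algorithm}
Our algorithm labels the nodes so that their weights correlate with fixed sign patterns. An update changes this correlation by at most one, so the labeling remains useful for a long time. It is rebuilt periodically.

Declare $L'$ of the unlabeled layers \emph{active}, and put $n'=L'N$. The other layers are never relabeled. Give each active layer a \emph{reference set} of $M'$ adjacent nodes, which either lies in inactive layers or is the whole preceding layer. The \emph{row} $z_u\in\mathbb R^{M'}$ of an active node $u$ has one entry $\mathbf 1\{w\in S\}-p(S)$ for each weight $w$ between $u$ and the reference set. No weight appears in two rows. A \emph{pattern array} $\xi$ assigns a vector $\xi_u\in\{\pm1\}^{M'}$ to each active label. The \emph{score} of a labeled network for $\xi$ is $\sum_u\langle z_u,\xi_u\rangle$.

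\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Input:} a labeled network and a fixed collection of pattern arrays.
\FOR{each array $\xi$ in the collection}
\FOR{each active layer, from the input side to the output side}
\STATE Go through its labels $u$ in order. Give label $u$ to the remaining node whose row has the largest inner product with $\xi_u$.
\ENDFOR
\STATE Record the resulting labeling and its score for $\xi$.
\ENDFOR
\STATE Adopt the labeling with the largest recorded score.
\STATE Apply the next $T_0=\lceil n'/c\rceil$ updates without relabeling, and return to line 2.
\end{algorithmic}
\caption{Maintaining a compressible labeling.}
\label{alg:rebuild}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that $M'/\ln N\to\infty$ and that $\gamma'=c\sigma\sqrt{2M'\ln N}>1$ is fixed. There is a collection of $N^{O(1)}$ pattern arrays with which Alg.~\ref{alg:rebuild} maintains, at rate $c$, a set $A$ satisfying
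\[
\log\frac1{\mu(A)}\ge\left(\left(1-\frac1{\gamma'}\right)^2-o(1)\right)n'\log N.
\]
Each rebuild takes polynomial time.
\end{theorem}
\begin{IEEEproof}
A rebuild is charged at most $n'$, so the rate is $c$. The time bound is immediate. Put $U=\sigma\sqrt{2M'\ln N}$ and fix a small $\epsilon>0$. Call a network \emph{diverse} if every active layer has at least $(1-\epsilon)N$ rows whose pairwise squared distances are at least $2(1-\epsilon)\sigma^2M'$. Relabeling preserves this property.

Consider at least $\epsilon N$ such rows $z_i$. The Sudakov--Fernique inequality \cite[Thm.~7.2.11]{Vershynin} states that the expected maximum of a centered Gaussian vector is monotone in the variances of the differences of its coordinates. Comparing with independent Gaussians shows that $\E\max_i\langle z_i,\xi\rangle\ge(\sqrt{1-\epsilon}-o(1))U$ for a standard Gaussian vector $\xi$.

We pass to uniform signs by Lindeberg's method, as in \cite{Chatterjee}. The function $\beta^{-1}\ln\sum_ie^{\beta\langle z_i,\xi\rangle}$ is within $\beta^{-1}\ln N$ of the maximum. Its third derivative in each coordinate is at most $\beta^2$ in absolute value. Replacing the coordinates one at a time therefore changes the expected maximum by at most $M'\beta^2+\beta^{-1}\ln N$. This is $o(U)$ for $\beta=(\ln N/M')^{1/3}$.

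Run the greedy assignment on a diverse network with a uniformly random array. Each pattern is independent of the rows that remain when it is used. Each of the first $\lfloor(1-2\epsilon)N\rfloor$ labels in a layer thus contributes at least $(1-\epsilon)U$ in expectation, and every other label contributes at least zero. The expected score is at least $(1-3\epsilon)n'U$ for large $N$. The score never exceeds $n'M'$, so it is at least $(1-4\epsilon)n'U$ with probability at least $\epsilon U/M'\ge1/M'$. By a union bound, some collection of $O(M'|E|)$ arrays achieves this score on every diverse network.

Suppose that the network was diverse at the latest rebuild. Since $T_0\le n'U/\gamma'+1$, its current score for some array is at least $(1-1/\gamma'-5\epsilon)n'U$. Each score is a $1$-Lipschitz function of $n'M'$ weights and has mean zero under $\mu$. By \eqref{eq:bern}, these networks have total measure at most
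\[
N^{-((1-1/\gamma'-5\epsilon)^2-o(1))n'}.
\]

Suppose instead that it was not diverse. A maximal matching of close rows shows that some layer had $\lceil\epsilon N/2\rceil$ disjoint pairs at squared distance below $2(1-\epsilon)\sigma^2M'$. Since $T_0=o(NM')$, their average squared distance is still below $(2-\epsilon)\sigma^2M'$. Under $\mu$, the squared distances of fixed disjoint pairs are independent binomials with mean $2\sigma^2M'$. So this event has probability $e^{-\Omega(NM')}$. There are $N^{O(N)}$ choices of the pairs, and $M'/\ln N\to\infty$, so these networks contribute negligibly. Finally, let $\epsilon\downarrow0$.
\end{IEEEproof}

\section{Deep Neural Networks}\label{sec:deep}
We combine the preceding results under the standing assumptions of Sec.~\ref{sec:model}, with $c$ and $\gamma$ related by \eqref{eq:gamma}.

\subsection{Networks Built from Partially-Labeled Bipartite Graphs}
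\begin{theorem}\label{thm:main}
For separated networks and every fixed $\gamma>0$,
\[
\lim_{N\to\infty}\frac{\Delta(c)}{L\log N!}=\left(1-\frac1\gamma\right)_+^2.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Thm.~\ref{thm:converse}. For $\gamma>1$, apply Thm.~\ref{thm:alg} with every unlabeled layer active and all $M$ adjacent nodes as its reference set.
\end{IEEEproof}

For example, take a partially-labeled bipartite graph with $N$ nodes on each side and edge probability $1/2$. Keeping a fraction $t^2\in(0,1)$ of the saving requires, and can be done with,
\[
\frac{1+o(1)}{1-t}\sqrt{\frac{2}{N\ln N}}
\]
relabelings per update. In a layout where a node's weights move with its label, this means moving order $\sqrt{N/\log N}$ weights for each weight that is updated.

\subsection{Networks with Adjacent Unlabeled Layers}
\begin{theorem}\label{thm:deep}
Consider a network with a fixed number $K\ge3$ of layers of width $N$ and with labeled inputs and outputs, so that $L=K-2$ and $M=2N$. Then
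\[
\max\left\{\frac{\lceil L/2\rceil}{L}\left(1-\frac1\gamma\right)_+^2,\ \left(1-\frac{\sqrt2}\gamma\right)_+^2\right\}-o(1)
\le\frac{\Delta(c)}{L\log N!}\le\left(1-\frac1\gamma\right)_+^2+o(1).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is again Thm.~\ref{thm:converse}. For the first lower bound, make alternate hidden layers active and take $M'=M$ in Thm.~\ref{thm:alg}. For the second, make every hidden layer active, with the preceding layer as its reference set. Then $M'=M/2$ and $\gamma'=\gamma/\sqrt2$.
\end{IEEEproof}

Thus the threshold for a positive fraction is exactly $\gamma=1$ at every fixed depth, and the fraction lost is of order $1/\gamma$ for large $\gamma$. By Thms.~\ref{thm:nobit} and \ref{thm:onebit}, the threshold for the first bit is exactly $\gamma=1/2$.

\subsection{Updates Fixed in Advance}
The converses use updates that depend on the current labeled network. This dependence is necessary.

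\begin{proposition}\label{prop:oblivious}
Consider a separated network, a fixed $\epsilon\in(0,1)$, and any sequence $\theta_N\to\infty$. For large $N$, there is a randomized scheme that saves at least $(1-\epsilon)n\log N$ bits and has expected charge at most $\theta_NT/M+n$ on every sequence of $T$ updates fixed in advance. Here updates refer to nodes by their initial labels.
\end{proposition}
\begin{IEEEproof}
Fix $\gamma'>1$ with $(1-1/\gamma')^2>1-\epsilon$, and put $M'=\min\{M,\lceil\theta_N\ln N\rceil\}$. Choose one uniform offset in $\{1,\dots,M\}$. For each unlabeled layer, take as reference set the cyclic interval of $M'$ adjacent nodes starting at that offset. Storing the offset takes $O(\log N)$ bits.

Run Alg.~\ref{alg:rebuild} at the rate $c'=\gamma'/(\sigma\sqrt{2M'\ln N})$, counting only the updates to weights that appear in a row. The other updates affect neither scores nor diversity, so Thm.~\ref{thm:alg} gives the saving. Each update is counted with probability $M'/M$. The expected rate is therefore $c'M'/M=O(\sqrt{\theta_N}/M)$.
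\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
Compression by relabeling is in conflict with stable labels, and under worst-case updates the conflict appears at the rate $1/\sqrt{M\log N}$. We have found the exact tradeoff for separated networks. For plain deep networks we have found both thresholds, but the exact curve between the bounds of Thm.~\ref{thm:deep} remains open. Our bounds concern the labels that a representation presents. An encoding may change a label without moving the node's weights in memory, so the optimal number of memory writes is a different question, which we do not settle.

\appendix

The first two lemmas share the following setting. Let $X_0$ be a random vector of at most $d$ weights, and let $Y$ be a jointly distributed variable with finitely many values. Obtain $X_s$ by resampling each coordinate from $p$ at rate one, independently. Write $\bar p$ for the product of copies of $p$, and put
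\[
D(s)=\E_Y\,\KL\bigl(\mathrm{Law}(X_s\mid Y)\,\|\,\bar p\bigr).
\]
Part (b) below is a discrete form of the argument in \cite{OttoV}.

\begin{lemma}\label{lem:flow}
Suppose that $D(0)\le D_0$ with $D_0>0$, and put $\eta=\sqrt{2D_0/(d\sigma^2)}$. Let $\varphi(x,y)$ be $1$-Lipschitz in $x$, and let $f(s)=\E\varphi(X_s,Y)$. Then
\begin{enumerate}
\item[(a)] $D(s)\le e^{-s}D(0)$;
\item[(b)] $|f(s)-f(0)|\le(1+\eta)\sigma\sqrt{2d}\,\bigl(\sqrt{D_0}-\sqrt{D(s)}\bigr)$;
\item[(c)] $|f(s')-f(s)|\le2\sigma\sqrt{2dD_0\theta}$ whenever $|s'-s|\le\theta$ and $\theta\ge4\eta^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $s>0$, let $q_j$ be the conditional law of coordinate $j$ of $X_s$ given $Y$ and the other coordinates. It has full support. Differentiating gives
\[
|f'(s)|\le\sum_j\E\,\TV(q_j,p),\qquad
-D'(s)=\sum_j\E\bigl[\KL(q_j\|p)+\KL(p\|q_j)\bigr].
\]
By the chain rule and convexity of divergence, $\sum_j\E\,\KL(q_j\|p)\ge D(s)$.

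Let $q$ have full support, let $\lambda\in[0,1)$, and put $B=\{i:q_i>p_i\}$ and $\psi=1+\lambda(p(B)-\mathbf 1_B)$. Then $\E_q\psi=1-\lambda\TV(q,p)$. By Jensen's inequality,
\[
\E_p\ln\psi-\KL(p\|q)\le\ln\E_q\psi\le-\lambda\TV(q,p).
\]
For $z\ge-\lambda$ we have $\ln(1+z)\ge z-z^2/(2(1-\lambda))$. Hence $\E_p\ln\psi\ge-\lambda^2\sigma^2/(2(1-\lambda))$. Apply these inequalities to each $q_j$ and sum to obtain
\begin{equation}\label{eq:diff}
\lambda|f'(s)|\le-D'(s)-D(s)+\frac{d\sigma^2\lambda^2}{2(1-\lambda)}.
\end{equation}

Taking $\lambda=0$ proves (a). For (b), take $\lambda=(1+\eta)^{-1}\sqrt{2D(s)/(d\sigma^2)}$. Then $1-\lambda\ge(1+\eta)^{-1}$, so the last term of \eqref{eq:diff} is at most $D(s)$. Thus $|f'|\le-D'/\lambda$ while $D>0$, and $f$ is constant once $D=0$. Integration gives (b). For (c), take $\lambda=\eta/\sqrt\theta\le1/2$. Integrating \eqref{eq:diff} bounds the change in $f$ by $D_0/\lambda+\theta d\sigma^2\lambda=\frac32\sigma\sqrt{2dD_0\theta}$.
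\end{IEEEproof}

The next lemma is of the kind obtained from reverse hypercontractivity in \cite{LiuHV}. We prove it with a sequential coupling in the manner of \cite{Marton}.

\begin{lemma}\label{lem:small}
Let $s\ge\tau>0$, and let $B_y$ be sets with $\bar p(B_y)\le e^{-b}$. Suppose that $\Pr[X_s\in B_Y\mid X_0,Y]\ge e^{-\theta}$ almost surely. Then
\[
D(s-\tau)\ge b-\theta/\beta^3,\qquad\text{where }\beta=(1-e^{-\tau})\min_ip_i.
\]
\end{lemma}
\begin{IEEEproof}
Let $Q$ be the transition matrix of one coordinate over time $\tau$. All its entries are at least $\beta$. For any two laws $\lambda$ and $\rho$ on $\Sigma$, we claim that there is a transition matrix $\tilde Q$ with $\lambda\tilde Q=\rho$ and
\[
\KL\bigl(\tilde Q(i,\cdot)\,\|\,Q(i,\cdot)\bigr)\le\beta^{-3}\,\KL(\rho\,\|\,\lambda Q)\quad\text{for all }i.
\]
Put $\epsilon=\TV(\rho,\lambda Q)$, so that $2\epsilon^2\le\KL(\rho\|\lambda Q)$ by Pinsker's inequality. If $\epsilon\le\beta$, take $\tilde Q(i,\cdot)=Q(i,\cdot)+\rho-\lambda Q$. The $\chi^2$ bound shows that the divergence is at most $2\epsilon^2/\beta$. If $\epsilon>\beta$, take $\tilde Q(i,\cdot)=\rho$. The divergence is then at most $\ln(1/\beta)\le\epsilon^2/\beta^3$. This proves the claim.

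Condition on $(X_0,Y)$. Then $X_{s-\tau}$ has a product law $\bigotimes_j\lambda_j$. Let $\rho$ be the law of $X_s$ conditioned further on $B_Y$. Its divergence from $\bigotimes_j\lambda_jQ$ is at most $\theta$. Generate pairs $(W_j,W'_j)$ in order, as follows. Draw $W_j\sim\lambda_j$ independently of the past. Then draw $W'_j$ from the matrix that the claim provides for $\lambda_j$ and $\rho(\cdot\mid W'_{<j})$, evaluated at $W_j$.

The vector $W$ has the law of $X_{s-\tau}$, and $W'$ has law $\rho$. By the chain rule, the divergence of the law of $(W,W')$ from that of $(X_{s-\tau},X_s)$ is at most $\theta/\beta^3$. Let $\psi_Y(x)$ be the probability of being in $B_Y$ after time $\tau$, starting from $x$. Since $W'\in B_Y$ always, that divergence is at least $-\E\ln\psi_Y(W)$. Removing the conditioning gives $\E\ln\psi_Y(X_{s-\tau})\ge-\theta/\beta^3$.

Finally, $\E_{\bar p}\psi_Y=\bar p(B_Y)$ by stationarity. The variational formula for divergence gives
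\[
D(s-\tau)\ge\E\ln\psi_Y(X_{s-\tau})-\E\ln\bar p(B_Y)\ge b-\theta/\beta^3.
\]
\end{IEEEproof}

The last lemma is one round of the spread lemma \cite{ALWZ,FKNP}. The planting proof follows \cite{MNSZ}.

\begin{lemma}\label{lem:spread}
Let $\nu$ be a law on $k$-element subsets of a finite set $\Omega$. Let $\Gamma$ contain each element of $\Omega$ independently with probability $q>0$. Suppose that independent $\ell,\ell'\sim\nu$ satisfy
\[
\E\bigl[q^{-|\ell\cap\ell'|}\mathbf 1\{|\ell\cap\ell'|\ge u\}\bigr]\le1/16.
\]
Then, with probability at least $1/2$, some $\ell'$ in the support of $\nu$ has $|\ell'\setminus\Gamma|<u$.
\end{lemma}
\begin{IEEEproof}
For $W\subseteq\Omega$, put $Z(W)=q^{-k}\nu\{\ell':\ell'\subseteq W\}$. Draw $\ell\sim\nu$ independently of $\Gamma$. The law of $\Gamma\cup\ell$ has density $Z$ with respect to the law of $\Gamma$. Hence $\Pr[Z(\Gamma\cup\ell)\le1/4]\le1/4$.

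Let $Z_1$ be the contribution to $Z(\Gamma\cup\ell)$ from sets $\ell'$ with $|\ell\cap\ell'|\ge u$. Its mean is the expectation in the hypothesis, so $\Pr[Z_1\ge1/4]\le1/4$. With probability at least $1/2$, therefore, $Z(\Gamma\cup\ell)>Z_1$. In that case some $\ell'\subseteq\Gamma\cup\ell$ in the support has $|\ell\cap\ell'|<u$, and $\ell'\setminus\Gamma\subseteq\ell\cap\ell'$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BasuV} S.~Basu and L.~R. Varshney, ``Universal and succinct source coding of deep neural networks,'' arXiv:1804.02800, 2018.
\bibitem{VarshneyG} L.~R. Varshney and V.~K. Goyal, ``Toward a source coding theory for sets,'' in \emph{Proc. IEEE Data Compression Conf.}, 2006.
\bibitem{ChoiS} Y.~Choi and W.~Szpankowski, ``Compression of graphical structures: Fundamental limits, algorithms, and experiments,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.
\bibitem{Kunze} J.~Kunze, D.~Severo, G.~Zani, J.-W. van~de Meent, and J.~Townsend, ``Entropy coding of unordered data structures,'' arXiv:2408.08837, 2024.
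\bibitem{Koike} T.~Koike-Akino, ``Neural compression over equivalence classes: Exact gauges and functional rate-distortion,'' arXiv:2611.07233, 2026.
\bibitem{MontanariM} A.~Montanari and E.~Mossel, ``Smooth compression, Gallager bound and nonlinear sparse-graph codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.
\bibitem{Vatedka} S.~Vatedka, V.~Chandar, and A.~Tchamkerten, ``$O(\log\log n)$ worst-case local decoding and update efficiency for data compression,'' arXiv:2001.08679, 2020.
\bibitem{Bender} M.~A. Bender, M.~Farach-Colton, J.~Kuszmaul, W.~Kuszmaul, and M.~Liu, ``On the optimal time/space tradeoff for hash tables,'' in \emph{Proc. STOC}, 2022.
\bibitem{LiLYZ} T.~Li, J.~Liang, H.~Yu, and R.~Zhou, ``Tight cell-probe lower bounds for dynamic succinct dictionaries,'' in \emph{Proc. FOCS}, 2023.
\bibitem{Berger} A.~Berger, W.~Kuszmaul, A.~Polak, J.~Tidor, and N.~Wein, ``Memoryless worker-task assignment with polylogarithmic switching cost,'' in \emph{Proc. ICALP}, 2022.
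\bibitem{Dym} N.~Dym, H.~Lawrence, and J.~W. Siegel, ``Equivariant frames and the impossibility of continuous canonicalization,'' in \emph{Proc. ICML}, 2024.
\bibitem{BenDavid} S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos, and A.~Wigderson, ``On the power of randomization in on-line algorithms,'' \emph{Algorithmica}, vol.~11, 1994.
\bibitem{KalaiV} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.
\bibitem{OttoV} F.~Otto and C.~Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~173, 2000.
\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.
\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.
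\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. Math.}, vol.~194, 2021.
\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. Math.}, vol.~194, 2021.
\bibitem{Freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{DemboZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Chatterjee} S.~Chatterjee, ``A simple invariance theorem,'' arXiv:math/0508213, 2005.
\bibitem{LiuHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.
\end{thebibliography}

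\end{document}
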